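# Detecting a Target of Limited Speed From Multiple Looks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A faint target may be hidden in $m$ frames of Gaussian noise, each with $n$ pixels. If present, it raises the mean of one pixel per frame by $\sqrt{2s\log n}$. Jin (2004) found the critical number of frames, and the limit law of the log-likelihood ratio at that number, when the positions in different frames are independent and uniform. We study targets that need time to cross the frame: after $t$ frames the position is spread, in a two-sided sense made precise below, over about $\min\{n,n^\delta t^\kappa\}$ pixels. Independent positions have $\delta=1$, and random walks with large steps are another example.

For these motions we determine the detection boundary, except at one value of $s$. It can lie strictly below Jin's boundary, and it can jump. Higher Criticism is then suboptimal, but a version built on chains and windows of high readings attains the boundary without knowing $s$. The same formula gives the minimax boundary for an arbitrary trajectory on a torus with a known speed limit.

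Suppose in addition that the motion is a Markov chain that mixes in the crossing time, that the boundary exceeds the crossing time, and that the optimal chain length is unique. We then give an explicit critical number of frames and the limit law of the log-likelihood ratio under both hypotheses. This contains Jin's limit theorem.

**Keywords**: Detection Boundary, Higher Criticism, Infinitely Divisible Law, Likelihood Ratio, Multiple Looks, Random Walk.

# 1 Introduction

Suppose that a target is too faint to be seen in any one image, and that it moves between images. Jin [16] asked how many images are needed to establish that it is there. In his model each new position is independent of the previous ones. Two situations suggest removing this assumption.

1. *Short-exposure imaging.* An object may move by many pixels between exposures and still cover only a small part of the field of view.
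2. *Particle tracking.* A dim diffusing particle needs many frames to explore a specimen.

In both, moderately high readings that are close in space and time support one another. We determine how much this is worth.

## 1.1 The Multiple-Looks Model with Limited Speed

Let $x$ range over $n$ pixels and $t$ over $m$ frames. We test

$$H_0: X_{t,x}=z_{t,x}\qquad\text{against}\qquad H_1: X_{t,x}=\mu 1\{S_t=x\}+z_{t,x}.$$

Here the $z_{t,x}$ are independent $N(0,1)$, the path $S$ is independent of $z$, and $\mu=\sqrt{2s\log n}$ with $0<s<1$. Fix $0<\delta\le1$ and $\kappa>0$, and put

$$V(t)=\min\{n,n^\delta t^\kappa\},\qquad \bar\theta=(1-\delta)/\kappa .$$

We call $n^{\bar\theta}$ the *crossing time*. In the following conditions, $1\le K=n^{o(1)}$.

**(M1) Spreading.** For all sets of frames $\tau=\{t_1<\dots<t_j\}$ and all pixels $x_1,\dots,x_j$,

$$P\{S_{t_1}=x_1,\dots,S_{t_j}=x_j\}\le q(\tau):=\frac Kn\prod_{i<j}\frac{K}{V(t_{i+1}-t_i)}.$$

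**(M2) Confinement.** There are sets $B_t(x)$ of at most $KV(t)$ pixels, with $y\in B_t(x)$ if and only if $x\in B_t(y)$, such that

$$\epsilon_n:=\sup_{t_0,t}P\{S_{t_0+t}\notin B_t(S_{t_0})\}\to0 .$$

The limit law needs one more condition.

**(M3) Mixing.** The path is a stationary Markov chain with uniform marginals, satisfying (M1) and (M2) for all times. Its transition matrix obeys $\max_{x,y}|n\mathbf P^T(x,y)-1|\le n^{-2}$ for some integer $T$ with $n^{\bar\theta}\le T\le n^{\bar\theta+o(1)}$.

Jin's model satisfies all three with $\delta=1$. So does the stationary random walk on a $D$-dimensional torus whose steps are uniform on a cube of $n^{\delta+o(1)}$ pixels, with $\kappa=D/2$; see the Appendix.

## 1.2 Log-likelihood Ratio and Limit Law

With $L(y)=e^{\mu y-\mu^2/2}$, the log-likelihood ratio is

$$LR_{n,m}=\log E_S\prod_{t\le m}L(X_{t,S_t}).$$

A *site* is a pair $(t,x)$, and a *chain* $c$ is a nonempty set of sites in distinct frames. Let $p(c)$ be the probability that $S$ passes through all of $c$, and put

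$$L_c=\prod_{v\in c}L(X_v),\qquad W_c=p(c)L_c .$$

A set of frames, or a chain, is *linked* if the gaps between its consecutive frames are all less than $T$. When (M3) is not assumed, take $T=\lceil n^{\bar\theta}\rceil$.

For $a,b>0$ define

$$h(a,b)=\max_{0\le\alpha\le1}\{\alpha b-\alpha(1+\alpha)a\}=\begin{cases}0,& b\le a,\\ (b-a)^2/(4a),& a\le b\le3a,\\ b-2a,& b\ge3a.\end{cases}$$

The maximizer is $w(a,b)=\min\{1,(b-a)_+/(2a)\}$. Jin's detection boundary is $\rho^*(s)=h(s,1)$.

A chain of $k$ sites, about $n^\theta$ frames apart, acts like a single look of amplitude $\sqrt k\mu$ at a larger frame. This motivates the definitions

$$N_k(\theta)=1+(k-1)(\delta+\kappa\theta),\qquad R_k(\theta)=h(ks,N_k(\theta))-(k-1)\theta,$$

$$r_k=\min_{0\le\theta\le\bar\theta}R_k(\theta),\qquad \varphi(\theta)=h(s,\delta+\kappa\theta)-\theta .$$

We are in the *global regime* if $\varphi>0$ on $[0,\bar\theta]$, and in the *local regime* otherwise. Set

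$$\rho=\rho_{\delta,\kappa}(s)=\begin{cases}\min_{k\ge1}r_k,&\text{in the global regime},\\ \min\{\theta\ge0:\varphi(\theta)=0\},&\text{in the local regime}.\end{cases}\tag{1.1}$$

We shall see that the regime is global exactly when $\rho>\bar\theta$. In that regime, let $k$ be the smallest minimizer in (1.1). Let $\theta$ minimize $R_k$ on $[0,\bar\theta]$, taking $\theta=0$ if $k=1$, and put

$$\Theta=(k-1)\theta,\qquad N=N_k(\theta),\qquad w=w(ks,N).\tag{1.2}$$

Lemma 2.1 shows that these are well defined and that $w>0$.

**Theorem 1.1** *Assume (M1)–(M3). Suppose that the regime is global and that the minimizer $k$ is unique. Define*

$$\frac1{m^*}=\sum_{c\in\mathcal C_1}E_0\min\{W_c,W_c^2\},$$

*where $\mathcal C_1$ is the set of linked chains of $k$ sites starting in frame 1. Then $m^*=n^{\rho+o(1)}$. If $m/m^*\to\lambda\in(0,\infty)$, the following hold.*

1. *If $w=1$, then $LR_{n,m}$ converges weakly to $N(-\lambda/2,\lambda)$ under $H_0$ and to $N(\lambda/2,\lambda)$ under $H_1$.*
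2. *If $w<1$, then under $H_j$, $j=0,1$, it converges weakly to the law with characteristic function $\exp\{\lambda w(1-w)\psi^j_w\}$, where*

$$\psi^0_w(\omega)=\int_{-\infty}^\infty[e^{\mathrm i\omega\log(1+e^z)}-1-\mathrm i\omega e^z]e^{-(1+w)z}dz,$$

$$\psi^1_w(\omega)=\psi^0_w(\omega)+\int_{-\infty}^\infty[e^{\mathrm i\omega\log(1+e^z)}-1]e^{-wz}dz .$$

For $k=1$ we have $w=\min\{1,(1-s)/(2s)\}$ and, with $\Phi$ the standard normal distribution function,

$$1/m^*=\Phi\Big(-\frac{1-s}{2s}\mu\Big)+n^{2s-1}\Phi\Big(\frac{1-3s}{2s}\mu\Big).$$

Taking $\delta=1$ and $\lambda=1,\ 1/2,\ 1/(w(1-w))$ gives the three cases of [16, Theorem 1.1]. (The exponent of $n$ in the third case there should be $+(1-s)^2/(4s)$, as in its equation (1.9).)

Jin's conclusion therefore holds unchanged for dependent motions as long as the regime is global and $k=1$ is the unique minimizer. When $k\ge2$, polynomially fewer frames suffice, and the limit can be non-Gaussian where Jin's is Gaussian; see Section 7.1.

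## 1.3 Detection Boundary

The next result needs no Markov property and covers both regimes. We call $s$ *exceptional* if $\kappa\ge1$ and $s=\kappa\delta/(1+\kappa)$.

**Theorem 1.2** *Let $m=\lfloor n^r\rfloor$ with $0<r<1$.*

1. *Assume (M2). If $r>\rho_{\delta,\kappa}(s)$ and $s$ is not exceptional, then the test rejecting when $LR_{n,m}>0$ has both error probabilities tending to 0.*
2. *Assume (M1). If $r<\rho_{\delta,\kappa}(s)$, then the total variation distance between the two hypotheses tends to 0. Hence the two error probabilities of any test have a sum tending to 1.*

For example, the planar random walk with $\delta<2/3$ has boundary

$$\rho_{\delta,1}(s)=\begin{cases}1-2s,& s<\delta/2,\\ (\sqrt s-\sqrt{2s-\delta})^2,&\delta/2<s\le\delta,\\ 0,& s>\delta.\end{cases}\tag{1.3}$$

At the exceptional value $s=\delta/2$ it jumps from $1-\delta$ to $\delta/2$.

## 1.4 Higher Criticism and Optimal Adaptivity

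Permuting the pixels of each frame independently at random turns any motion into Jin's. So every test invariant under such permutations, including Higher Criticism [11], is asymptotically powerless for $r<\rho^*(s)$. To do better we count configurations of high readings.

Let $j\le\log n$ and $u\le\lceil3\sqrt{\log n}\,\rceil$ be positive integers, and let $J<m$ range over $1,2,4,\dots$. Call a chain $\{(t_i,x_i)\}$ *admissible* if $x_{i+1}\in B_{t_{i+1}-t_i}(x_i)$ for all $i$. Define two counts:

- $C_{j,J,u}$ is the number of admissible chains of $j$ sites, with gaps at most $J$, all of whose readings exceed $u$.
- $C'_{x,J,u}$ is the number of readings exceeding $u$ in the window $\{(1+t,y):1\le t\le J,\ y\in B_t(x)\}$.

Omitting terms with zero variance, put

$$HC^{\rm ch}=\max\Big\{\max_{j,J,u}\frac{C_{j,J,u}-E_0C_{j,J,u}}{\sqrt{{\rm Var}_0\,C_{j,J,u}}},\ \max_{x,J,u}\frac{C'_{x,J,u}-E_0C'_{x,J,u}}{1+\sqrt{E_0C'_{x,J,u}}}\Big\}.$$

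The terms with $j=1$ form a discretized Higher Criticism. The statistic uses the sets $B_t(x)$, but neither $s$ nor the law of $S$.

**Theorem 1.3** *Under the assumptions of Theorem 1.2(1), the test rejecting when $HC^{\rm ch}>\log^2n$ has both error probabilities tending to 0. The convergence is uniform over motions satisfying (M2) with given sets $B_t(x)$ and a given bound on $\epsilon_n$.*

## 1.5 Organization

Section 2 expands the likelihood ratio over chains. Sections 3, 4 and 5 prove the three theorems. Section 6 treats a target about which only a speed limit is known. Section 7 gives examples and discusses earlier work, and Section 8 verifies the conditions for random walks.

# 2 Chains, and Their Connection to the Multiple-Looks Model

Write $Z=e^{LR_{n,m}}$. Let $Y_1,Y_2,\dots$ be independent $N(\mu,1)$ variables, representing the readings along the true path, and put

$$U_\tau=q(\tau)\prod_{t\in\tau}L(Y_t).$$

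Multiplication by $L$ turns the $N(0,1)$ density into that of $Y_1$, and $EL(Y_1)^\alpha=n^{\alpha(1+\alpha)s}$.

For $0\le\alpha\le1$ and $0\le b\le\bar\theta$, let

$$f(\alpha)=\alpha-\alpha(1+\alpha)s,\qquad g_b(\alpha)=\alpha\delta-\alpha(1+\alpha)s-b(1-\kappa\alpha)_+ .$$

The expressions maximized in $R_j$ and $\varphi$ are concave in $\alpha$ and affine in $\theta$. By the minimax theorem,

$$\min_{[0,b]}R_j=\max_\alpha\{f+(j-1)g_b\},\qquad \min_{[0,b]}\varphi=\max_\alpha g_b .\tag{2.1}$$

Since $1-\delta=\kappa\bar\theta$, we also have $f\ge g_b+b$. So if $\gamma=\min_{[0,b]}\varphi$ and $\alpha_0$ maximizes $g_b$, then

$$f(\alpha_0)+(j-1)g_b(\alpha_0)\ge b+j\gamma .\tag{2.2}$$

In the global regime take $b=\bar\theta$. Then $\gamma>0$ and $r_j\ge\bar\theta+j\gamma$, so the minimum in (1.1) is attained and

$$\bar\theta+\gamma\le\rho\le r_1=\rho^*(s)<1 .$$

For $J\le n^{b+o(1)}$ and $t\le J$, we have $V(t)\ge n^{\delta-o(1)}t^\kappa$. Moreover $\sum_{t\le J}t^{-\kappa\alpha}\le J^{(1-\kappa\alpha)_+}(1+\log J)$. Hence

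$$EL(Y_1)^\alpha\sum_{t\le J}(K^2/V(t))^\alpha\le n^{-g_b(\alpha)+o(1)}.\tag{2.3}$$

Summing over sets of $j$ frames with a given first frame and gaps at most $J$ gives

$$\sum_\tau EU_\tau^\alpha\le n^{-f(\alpha)-(j-1)g_b(\alpha)+j\,o(1)},\tag{2.4}$$

where the $o(1)$ does not depend on $j$ or $\alpha$. For the frames under consideration, we write

$$\Gamma_j=\sum_{\sigma\text{ linked},\,|\sigma|=j}E\min\{1,U_\sigma\},\qquad \Gamma=\sum_j\Gamma_j .$$

These sums are controlled by (2.4), because $\min\{1,U\}\le U^\alpha$.

The first lemma will imply that optimal chains rarely overlap.

**Lemma 2.1** *In the global regime, the quantities (1.2) are well defined, and*

$$w>0,\qquad \rho=f(w)+(k-1)g_{\bar\theta}(w),\qquad \Theta<w^2s .$$

*If $k\ge2$, then $\kappa>1$, the minimizer $\theta$ is unique and less than $\bar\theta$, and $\delta+\kappa\Theta<(1+2w)s$.*

Let $E_v$ integrate out $X_v$ under $H_0$. For a set $c$ of sites, let

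$$\Pi_c=\prod_{v\in c}({\rm Id}-E_v)\prod_{v\notin c}E_v .$$

These are the mutually orthogonal projections of the Hoeffding decomposition. For a Borel set $A\subset\mathbb R^m$, put

$$Z_A=E_S\Big[\prod_tL(X_{t,S_t})\,1\{(X_{t,S_t})_t\in A\}\Big],\qquad a_\tau(y)=P\{Y\in A\mid Y_\tau=y\}.$$

Whenever $c$ and $\tau$ occur together, $\tau$ denotes the set of frames of $c$.

**Lemma 2.2** *For any law of $S$, we have $0\le Z_A\le Z$, $E_0(Z-Z_A)=P\{Y\notin A\}$, and*

$$Z_A=P\{Y\in A\}+\sum_{c\text{ a chain}}\Pi_c[W_ca_\tau(X_c)].$$

*If $q$ is any function with $p(c)\le q(\tau)$, then the terms with frame set $\tau$ have total second moment at most $E[U_\tau1_A(Y)]$. Consequently*

$$E_0|Z-1|\le2P\{Y\notin A\}+\Big(\sum_{\tau\neq\emptyset}E[U_\tau1_A(Y)]\Big)^{1/2}.\tag{2.5}$$

## 2.1 Proof of Lemma 2.1

The case $k=1$ is immediate, so let $k\ge2$. The function $R_k$ is convex, with derivative $(k-1)\{\kappa w(ks,N_k(\cdot))-1\}$. Since $\varphi(\bar\theta)>0$, we have $\rho^*(s)>\bar\theta$, and therefore

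$$R_k(\bar\theta)=k\rho^*(s)-(k-1)\bar\theta>r_1 .$$

Thus $\theta<\bar\theta$ and $\delta<1$. Also $\kappa>1$, since otherwise $R_k$ would be nonincreasing. The derivative is then strictly increasing where it vanishes, so $\theta$ is unique. Optimality gives $\kappa w\ge1$ and $\theta(\kappa w-1)=0$, which yields the formula for $\rho$. It remains to prove the two inequalities.

Suppose that $\theta=0$, so that $\Theta<w^2s$ trivially. If $w<1$, then $(1+2w)s=N/k>\delta$. If $w=1$, then $N_{k-1}(0)/(k-1)\ge N/k\ge3s$, so

$$r_k<r_{k-1}\le R_{k-1}(0)=r_k-(\delta-2s).$$

Hence $\delta<2s<(1+2w)s$.

Suppose that $\theta>0$. Then $w=1/\kappa$ and $(1+2w)s=N/k\in(\delta,1)$. Define $\theta_1\in(0,\bar\theta)$ by $\delta+\kappa\theta_1=(1+2w)s$. Since $0<\varphi(\theta_1)=w^2s-\theta_1$, both inequalities follow once we show $\Theta<\theta_1$.

For $k=2$ this holds because $N/2>\delta+\kappa\theta$. If $k\ge3$ and $\Theta\ge\theta_1$, put $\theta'=(\Theta-\theta_1)/(k-2)$. Then $N_{k-1}(\theta')=(k-1)(1+2w)s<k-1$, so $\theta'<\bar\theta$, and

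$$R_{k-1}(\theta')=(k-1)w^2s-\Theta+\theta_1=r_k-\varphi(\theta_1)<r_k .$$

This contradicts the choice of $k$. □

## 2.2 Proof of Lemma 2.2

The first two claims follow by change of measure. For a fixed path, the integrand of $Z_A$ depends only on the sites of that path. So $\Pi_c$ annihilates it unless $c$ lies on the path, and in that case integrating out the other sites leaves $L_ca_\tau(X_c)$. Averaging over $S$ gives the expansion.

Next,

$$E_0[W_c^2a_\tau(X_c)^2]=p(c)^2E\Big[a_\tau(Y_\tau)^2\prod_{t\in\tau}L(Y_t)\Big]\le p(c)E[U_\tau1_A(Y)].$$

The probabilities $p(c)$ with a given frame set sum to 1, and the $\Pi_c$ are orthogonal projections. This proves the second moment bound, and (2.5) follows from the triangle inequality. □

# 3 Proof of Theorem 1.1

We first identify the chains that contribute to $m^*$. We then cut the frames into nearly independent blocks and show that only these chains matter within a block.

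For $\eta>0$, let $I=[(1+w-\eta)\mu,(1+w+\eta)\mu]$. Call a linked set of $k$ frames *short* if the product of its gaps is at most $n^{\Theta+\eta}$. Call a chain *regular* if its frame set is short and $|\log_np(c)+N|\le\eta$. Let $\pi$ be the point mass at 0 if $w=1$, and otherwise let

$$\pi(dy)=w(1-w)\min\{y,y^2\}\,y^{-2-w}dy,\qquad y>0 .$$

**Lemma 3.1** (a) *We have $m^*=n^{\rho+o(1)}$.*

(b) *For each $\eta>0$ there is $\epsilon>0$ such that, for large $n$,*

$$\sum_{c\in\mathcal C_1}E_0\big[\min\{W_c,W_c^2\};\ c\text{ is not regular or }X_c\notin I^k\big]\le n^{-\rho-\epsilon}.$$

(c) *The probability measures $\pi_n(dy)=m^*\sum_{c\in\mathcal C_1}E_0[\min\{W_c,W_c^2\};W_c\in dy]$ converge weakly to $\pi$.*

Let $\gamma=\min_{[0,\bar\theta]}\varphi$. Fix $0<\beta<\gamma/2$ and put $M=\lfloor n^\beta\rfloor$. Since $\rho\ge\bar\theta+\gamma$, we have $MT=o(m)$. Divide the frames into $M$ blocks of equal length $\ell\sim m/M$, separated by spacers of $T-1$ or $T$ frames. The likelihood ratios $Z_1,\dots,Z_M$ of the blocks are independent and identically distributed under $H_0$.

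**Lemma 3.2** $E_0|Z-\prod_jZ_j|\to0$.

For a smooth function $u$, write

$$\mathcal Au=\lambda\int\frac{u(y)-u(0)-yu'(0)}{\min\{y,y^2\}}\,\pi(dy),$$

where the integrand is $u''(0)/2$ at $y=0$.

**Lemma 3.3** *Under $H_0$, the characteristic function of $\sum_j(Z_j-1)$ converges to $\exp\{\mathcal A(e^{\mathrm i\omega\cdot})\}$.*

We use the classical criterion for triangular arrays [12, §25]. If the sums of $M$ independent copies of $\xi_n$ converge to an infinitely divisible law, then $MP\{\xi_n\in\cdot\}$ converges to its Lévy measure away from 0. Also, $M$ times the truncated first and second moments of $\xi_n$ converge to the corresponding characteristics of that law. By Taylor's formula, Lemma 3.3 therefore gives

$$M\,E_0[u(Z_1-1)-u(0)]\to\mathcal Au$$

for every bounded $u$ with three bounded derivatives.

The Lévy measure here vanishes on the negative axis, so $MP_0\{Z_1<1/2\}\to0$. Choose $u(y)=(1+y)^{\mathrm i\omega}$ for $y\ge-1/2$. We obtain $\sum_j\log Z_j\Rightarrow\xi$, where

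$$Ee^{a\xi}=\exp\{\mathcal A((1+\cdot)^a)\},\qquad a=\mathrm i\omega .\tag{3.1}$$

By Lemma 3.2, $LR_{n,m}$ has the same limit. This is the stated law under $H_0$.

Formula (3.1) extends to $0\le{\rm Re}\,a\le1$, because the Lévy measure of $\xi$ integrates $e^z$ at infinity. At $a=1$ it gives $Ee^\xi=1$, so $Z$ is uniformly integrable under $H_0$. Hence

$$E_1Z^{\mathrm i\omega}=E_0Z^{1+\mathrm i\omega}\to Ee^{(1+\mathrm i\omega)\xi},$$

and (3.1) with $a=1+\mathrm i\omega$ gives the stated law under $H_1$. □

## 3.1 Proof of Lemma 3.1

Put $L^*=\prod_{t\le k}L(Y_t)$. Then $E_0\min\{W_c,W_c^2\}=p(c)E\min\{1,p(c)L^*\}$, and

$$n^{-h(ks,b)-o(1)}\le E\min\{1,n^{-b}L^*\}\le n^{-h(ks,b)}.\tag{3.2}$$

The upper bound follows from $\min\{1,x\}\le x^\alpha$. For the lower bound, restrict each $Y_t$ to the unit interval starting at $(1+w(ks,b))\mu$.

(a) The bound $1/m^*\le n^{-\rho+o(1)}$ follows from (2.4) and Lemma 2.1. For the reverse bound, consider the $n^{\Theta+o(1)}$ sets of $k$ frames that start at 1 and have gaps at most $n^\theta$. They are linked. On each of them there are at most $n^{N+o(1)}$ admissible chains, and by (M2) the chain visited by $S$ is admissible with probability $1-o(1)$. So, with probability at least $1/2$, the visited chain has $p(c)\ge n^{-N-o(1)}$. Now (3.2) gives $1/m^*\ge n^{\Theta-h(ks,N)-o(1)}=n^{-\rho-o(1)}$.

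(b) If $k=1$, every chain is regular. For $k\ge2$, let $n^{x(\tau)}$ be the product of the gaps of $\tau$. At most $n^{x+o(1)}$ sets starting at 1 have $x(\tau)\le x$, and

$$q(\tau)\le n^{-1-(k-1)\delta-\kappa x(\tau)+o(1)}.$$

Group the sets by $x(\tau)$ into intervals of length $1/\log n$. By (3.2), the group at $x$ contributes at most $n^{-R_k(x/(k-1))+o(1)}$. Choose $0<\eta'<\eta\min\{w,1/\kappa\}$. Since $\theta$ is the unique minimizer of $R_k$, the sets with $|x(\tau)-\Theta|>\eta'$ contribute at most $n^{-\rho-\epsilon}$.

The remaining sets are short, and their chains have $p(c)\le n^{-N+\eta}$. Those with $p(c)<n^{-N-\eta}$ contribute at most

$$n^{\Theta+\eta'-h(ks,N+\eta)+o(1)}\le n^{-\rho+\eta'-w\eta+o(1)}.$$

Finally, for any $k$, tilting by $L^w$ moves the law of $Y_t$ to $N((1+w)\mu,1)$. Thus

$$E[\min\{1,U_\tau\};Y_\tau\notin I^k]\le2kn^{-\eta^2s}EU_\tau^w .$$

Summing with (2.4) completes the proof of (b).

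(c) Under the measure $\min\{W_c,W_c^2\}\,dP_0$, the variable $z=\log W_c$ has density proportional to

$$\min\{1,e^z\}\exp\Big\{-w_cz-\frac{z^2}{2k\mu^2}\Big\},\qquad w_c=\frac{\log(1/p(c))}{k\mu^2}-\frac12 .$$

Apply (a) and (b) with $\eta\to0$ slowly. All but $o(1)$ of the mass of $\pi_n$ then comes from chains with $w_c=(N-ks)/(2ks)+o(1)$.

If $w<1$, this limit equals $w$, and dominated convergence applies. If $w=1$, the limit is at least 1. The displayed function then has a bounded integral on each half-line $[z_0,\infty)$, while its total integral diverges. So the mass escapes to $z=-\infty$. □

## 3.2 Proof of Lemma 3.2

Condition on the positions of the target within the blocks. Its paths in the spacers are then independent bridges of $T$ or $T+1$ steps. By (M3), the transition probability between the ends of each bridge is at least $1/(2n)$. By (M1), $\mathbf P^t(x,y)\le K^2/V(t)$.

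A set $\tau$ of $j$ frames in a spacer cuts the bridge into gaps $t_0,\dots,t_j$. A largest gap $t_{i^*}$ is at least $T/(j+1)$, so $V(t_{i^*})\ge n(j+1)^{-\kappa}$. Every chain on $\tau$ therefore has conditional probability at most

$$q'(\tau)=2K^2(j+1)^\kappa\prod_{i\ne i^*}K^2/V(t_i).$$

Define $U'_\tau$ using $q'$. The set $\tau$ is determined by $i^*$ and the other $j$ gaps. So (2.3), with $\alpha_0$ maximizing $g_{\bar\theta}$, gives

$$\sum_\tau E\min\{1,U'_\tau\}\le\sum_{j\ge1}2K^2(j+1)^{1+\kappa}n^{-j(\gamma-o(1))}\le n^{-\gamma+o(1)}.$$

Apply (2.5) to the bridge, with $A=\{U'_\tau\le1\text{ for all }\tau\}$. It shows that the data in a spacer are within $n^{-\gamma/2+o(1)}$ of pure noise in total variation.

Erasing the target from all spacers thus changes the law of the data by at most $Mn^{-\gamma/2+o(1)}=o(1)$. By (M3), making the paths in the blocks independent changes it by a further $O(Mn^{-2})$. The resulting law has likelihood ratio $\prod_jZ_j$. □

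## 3.3 Proof of Lemma 3.3

We work in the first block, and $\mathcal C$ denotes its linked chains of $k$ sites. Call a quantity *negligible* if it is $O(n^{-\epsilon}/M)$ for some $\epsilon>0$. This property survives multiplication by $n^{o(1)}$, and $M^{-2}$ is negligible.

We have $\ell=n^{\rho+o(1)}/M$, $r_j\ge j\gamma$, and $r_j>\rho$ for $j\ne k$. Hence (2.1) and (2.4) give

$$\sum_{\sigma\text{ linked},\,|\sigma|=k}EU_\sigma^w\le n^{o(1)}/M,\qquad \sum_{j\ne k}j^k\Gamma_j\ \text{ is negligible}.\tag{3.3}$$

By Markov's inequality we can choose $1\le\Lambda=n^{o(1)}$ so large that

$$\sum_{\sigma\text{ linked}}P\{U_\sigma>\Lambda\}=o(1/M).\tag{3.4}$$

Let $A=\{U_\sigma\le\Lambda\text{ for all linked }\sigma\}$, and let $Z_A$ be the corresponding truncation of $Z_1$. Then $E_0(Z_1-Z_A)=o(1/M)$.

By Lemma 2.1 we can fix $0<\eta<w$ such that $\Theta+\eta<(w-\eta)^2s$ and, if $k\ge2$,

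$$\delta+\kappa\Theta+\eta<(1+2w-2\eta)s .\tag{3.5}$$

Put $p_I=P\{Y_1\in I\}\le n^{-(w-\eta)^2s}$ and $\zeta=2kn^{\Theta+\eta}p_I$, so that $\zeta\le n^{-\epsilon}$ for some $\epsilon>0$. A short set spans at most $(k-1)n^{\Theta+\eta}$ frames. Consequently, for any nonempty set $\sigma$ of at most $k$ frames,

$$\sum_{\tau\supset\sigma,\ \tau\text{ short}}p_I^{\,k-|\sigma|}\le\zeta^{k-|\sigma|}.\tag{3.6}$$

Write $U_c=q(\tau)L_c$, so that $W_c\le U_c$. For $c\in\mathcal C$ define

$$F_c=W_c\,1\{c\text{ regular},\ U_c\le\Lambda,\ X_c\in I^k\},\qquad F=\sum_cF_c .$$

Note that $\sum_cE_0F_c^2\le\Lambda\Gamma_k\le n^{o(1)}/M$. We show that $Z_A-E_0Z_A$ is close to $F-E_0F$, and then find the law of the latter.

*Step 1: chains outside $\mathcal C$.* Every set $\tau$ splits into maximal linked pieces $\sigma$. Since $V(t)=n$ for $t\ge T$, we have $U_\tau=\prod_\sigma U_\sigma$, with independent factors. Also $E[U_\sigma;U_\sigma\le\Lambda]\le\Lambda E\min\{1,U_\sigma\}$. By Lemma 2.2, the terms of $Z_A$ indexed by chains outside $\mathcal C$ have total second moment at most

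$$\Lambda\sum_{j\ne k}\Gamma_j+(e^{\Lambda\Gamma}-1-\Lambda\Gamma).$$

This is negligible by (3.3).

*Step 2: replacing $W_ca_\tau$ by $F_c$.* We have $a_\tau(X_c)=0$ when $U_c>\Lambda$. So Lemma 3.1(b) shows that, up to a negligible term,

$$\sum_{c\in\mathcal C}E_0(W_ca_\tau-F_c)^2\le\sum_{\tau\text{ short}}E[U_\tau;\ U_\tau\le\Lambda,\ Y_\tau\in I^k,\ Y\notin A].$$

On the event on the right, some linked $\sigma\ne\tau$ has $U_\sigma>\Lambda$. By independence, the sets $\sigma$ disjoint from $\tau$ contribute at most $\Lambda\Gamma_k\sum_\sigma P\{U_\sigma>\Lambda\}$, which is negligible. The others contribute at most

$$\Lambda\sum_\sigma P\{U_\sigma>\Lambda\}\sum_{\substack{\tau\text{ short},\ \tau\ne\sigma\\ \tau\cap\sigma\ne\emptyset}}p_I^{\,|\tau\setminus\sigma|}.$$

Split the inner sum according to $\tau\cap\sigma$ and use (3.6). It is at most $|\sigma|^k$ in general, and at most $2^k\zeta$ when $|\sigma|=k$. By (3.3), the total is negligible.

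*Step 3: overlaps.* Define

$$b_1=\sum_{c\cap c'\ne\emptyset}E_0F_c\,E_0F_{c'},\qquad b_2=\sum_{c\cap c'\ne\emptyset,\ c\ne c'}E_0[F_cF_{c'}].$$

For any site $v$, (3.6) gives $\sum_{c\ni v}E_0F_c\le1/n$. Thus $E_0F\le\ell$ and $b_1\le k\ell/n$, which is negligible because $\rho<1$.

If $k=1$, then $b_2=0$. Otherwise fix $c$ and a nonempty proper subchain $d\subset c$, and put $i=k-|d|$. On any given frame set, the probabilities $p(c')$ of the chains containing $d$ sum to $p(d)$. So (3.6) gives

$$\sum_{c':\,c'\cap c=d}E_0[F_{c'}\mid X_c]\le\zeta^iW_d .$$

By (M1), $p(d)\le n^{-1-(|d|-1)\delta+o(1)}$. When $F_c>0$, we also have $p(c)\ge n^{-N-\eta}$ and $L(X_v)\ge n^{(1+2w-2\eta)s}$ for all $v\in c$. Hence, by (3.5),

$$W_d/W_c\le n^{i\delta+\kappa\Theta+\eta-i(1+2w-2\eta)s+o(1)}\le1 .$$

It follows that $b_2\le2^k\zeta\sum_cE_0F_c^2$, which is negligible.

*Step 4: removing the projections.* For $c\in\mathcal C$ we have $\Pi_cF=\Pi_cF_c$. Also ${\rm Var}_0F\le\sum_cE_0F_c^2+b_2$. By orthogonality,

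$$E_0\Big(F-E_0F-\sum_c\Pi_cF_c\Big)^2\le b_2+\sum_cE_0(F_c-\Pi_cF_c)^2 .$$

The function $F_c$ vanishes unless each of its readings exceeds $\mu$. So the Cauchy–Schwarz inequality gives

$$E_0(F_c-\Pi_cF_c)^2\le\sum_{v\in c}E_0(E_vF_c)^2\le kn^{-s}E_0F_c^2 ,$$

and the right side of the previous display is negligible.

Steps 1–4 show that $Z_1-1$ differs from $F-E_0F$ by two terms. One has $L^1$ norm $o(1/M)$, and the other has mean zero and negligible variance. The sum of $M$ independent copies of this difference tends to 0 in probability. It therefore suffices to study $\chi(\omega)=E_0e^{\mathrm i\omega(F-E_0F)}$.

*Step 5: the characteristic function.* Write $F=F_c+F'_c+F''_c$, where $F'_c$ sums over the other chains meeting $c$. Then $F''_c$ is independent of $F_c$, and so

$$\big|E_0[F_ce^{\mathrm i\omega F}]-E_0[F_ce^{\mathrm i\omega F_c}]E_0e^{\mathrm i\omega F}\big|\le|\omega|\{E_0[F_cF'_c]+E_0F_c\,E_0(F_c+F'_c)\}.$$

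Let $\Psi_n(\omega)=\sum_cE_0(e^{\mathrm i\omega F_c}-1-\mathrm i\omega F_c)$. Summing over $c$ gives

$$|\chi'(\omega)-\Psi_n'(\omega)\chi(\omega)|\le|\omega|(b_1+b_2).$$

Since $\Psi_n\to0$ locally uniformly, integrating this inequality yields $\chi(\omega)=e^{\Psi_n(\omega)}+o(1/M)$.

The function $(e^{\mathrm i\omega y}-1-\mathrm i\omega y)/\min\{y,y^2\}$ is bounded and continuous on $[0,\infty)$. By Lemma 3.1(b) and (3.4), replacing $F_c$ by $W_c$ changes $\Psi_n$ by $o(1/M)$. By stationarity, the measure $\sum_{c\in\mathcal C}E_0[\min\{W_c,W_c^2\};W_c\in dy]$ lies between $(\ell-kT)\pi_n/m^*$ and $\ell\pi_n/m^*$. Since $T=o(\ell)$ and $M\ell/m^*\to\lambda$, Lemma 3.1(c) gives $M\Psi_n(\omega)\to\mathcal A(e^{\mathrm i\omega\cdot})$. Thus $\chi^M$ has the required limit. □

# 4 Proof of Theorem 1.2

The test rejecting when $LR_{n,m}>0$ minimizes the sum of the two error probabilities. So part 1 follows from Theorem 1.3.

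For part 2, we first show that $\Gamma\to0$. In the global regime, (2.1) and (2.4) give $\Gamma_j\le n^{r-r_j+j\,o(1)}$. This suffices because $r_j\ge\max\{\rho,j\gamma\}$ and $r<\rho$.

In the local regime, $r<\rho\le\bar\theta$. All gaps are at most $n^r$, and $\gamma=\min_{[0,r]}\varphi>0$. Then (2.2) and (2.4), with $b=r$, give $\Gamma_j\le n^{-j(\gamma-o(1))}$.

Now take $A=\{U_\sigma\le1\text{ for all linked }\sigma\}$, so that $P\{Y\notin A\}\le\Gamma$. Splitting each $\tau$ into its maximal linked pieces gives

$$\sum_{\tau\ne\emptyset}E[U_\tau1_A(Y)]\le\prod_{\sigma\text{ linked}}\big(1+E[U_\sigma;U_\sigma\le1]\big)-1\le e^\Gamma-1 .$$

By (2.5), $E_0|Z-1|\to0$. □

# 5 Proof of Theorem 1.3

There are $O(\log^{5/2}n)$ triples $(j,J,u)$. Under $H_0$, Chebyshev's inequality shows that the first maximum exceeds $\log^2n$ with probability $O(\log^{-3/2}n)$. By Bernstein's inequality, each term of the second maximum does so with probability at most $e^{-(\log^2n)/3}$. So the Type I error tends to 0.

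Under $H_1$, each count is at least its value computed from $z$ alone, plus a gain $G$. The gain counts those of its configurations that lie on the true path and whose noise values all belong to $(u-\mu,u]$. Given $S$, the count computed from $z$ has its null law. It is therefore enough to find one count for which $G$ exceeds the corresponding denominator by a power of $n$, with probability tending to 1.

For fixed $\alpha\in[0,1]$ and $u=\lceil(1+\alpha)\mu\rceil$,

$$p_0:=P\{z_{t,x}>u\}=n^{-(1+\alpha)^2s+o(1)},\qquad p_1:=P\{u-\mu<z_{t,x}\le u\}=n^{-\alpha^2s+o(1)}.$$

The three cases in the definition of $h$ also show that, for $\alpha=w(a,b)$,

$$\alpha^2a\le h(a,b),\qquad b-(1+2\alpha-\alpha^2)a\le h(a,b).\tag{5.1}$$

*Global regime.* Use $C_{k,J,u}$, with $\alpha=w$ and $J$ the largest power of 2 not exceeding $n^\theta$. There are at most $n^{r+\Theta+N+o(1)}$ admissible chains. Each site has at most $2JKV(J)$ possible neighbours in such a chain, and for $k\ge2$ Lemma 2.1 gives $2JKV(J)p_0\to0$. A chain overlapping a given one can be completed from the shared sites one neighbour at a time. Summing over overlapping pairs therefore gives

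$${\rm Var}_0\,C_{k,J,u}\le n^{r+\Theta+N-k(1+w)^2s+o(1)}.$$

Since $\theta<r$, there are $n^{r+\Theta+o(1)}$ sets of $k$ frames with gaps at most $J$. By (M2) and Markov's inequality, with probability $1-O(\epsilon_n)$ the true path is admissible on at least half of them. For such a path,

$$E[G\mid S]\ge n^{r+\Theta-kw^2s-o(1)},$$

and the exponent is positive by (5.1). Lemma 2.1 gives $Jp_1\to0$, so the same overlap count yields ${\rm Var}(G\mid S)=O(E[G\mid S])$. Thus, with probability tending to 1, (5.1) gives

$$G^2/{\rm Var}_0\,C_{k,J,u}\ge n^{r+\Theta-N+ks(1+2w-w^2)-o(1)}\ge n^{r-\rho-o(1)} .$$

*Local regime.* The function $\varphi$ is convex, with $\varphi'(\theta)=\kappa w(s,\delta+\kappa\theta)-1$. We claim that $\varphi'(\rho)<0$. If $\rho=0$, then $\delta\le s$ and $\varphi'(0)=-1$. If $\rho>0$, then $\varphi'(\rho)\le0$ because $\rho$ is the first zero. Equality would force the maximizer to be $1/\kappa$, so $\kappa\ge1$, and $\varphi(\rho)=0$ would read $\delta=(1+1/\kappa)s$. This is the exceptional case.

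We may therefore choose $\theta\in(\rho,r)$ with $\theta>h(s,\delta+\kappa\theta)$. Use $C'_{S_1,J,u}$, with $\alpha=w(s,\delta+\kappa\theta)$ and $J$ the largest power of 2 not exceeding $n^\theta$. Its null mean is at most $n^{\theta+\delta+\kappa\theta-(1+\alpha)^2s+o(1)}$.

With probability $1-O(\epsilon_n)$, the target lies in the window in at least $J/2$ frames. Given $S$, the gain is binomial, so $G\ge n^{\theta-\alpha^2s-o(1)}$ with probability tending to 1. By (5.1), both $G$ and $G^2/E_0C'_{S_1,J,u}$ are then at least $n^{\theta-h(s,\delta+\kappa\theta)-o(1)}$.

In both regimes, the law of $S$ entered only through $\epsilon_n$. □

# 6 Extension

We now drop the probabilistic model for the motion. Let the pixels form the torus $(\mathbb Z/Q\mathbb Z)^D$, where $D$ is fixed and $n=Q^D$. Let $\Delta=n^{\delta/D+o(1)}$ be a positive integer, and let $\mathcal P$ consist of all paths with $\|S_{t+1}-S_t\|_\infty\le\Delta$. The minimax risk is

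$$\inf_{\text{tests}}\Big[P_0\{\text{reject}\}+\max_{S\in\mathcal P}P_S\{\text{accept}\}\Big].$$

**Theorem 6.1** *Let $m=\lfloor n^r\rfloor$ with $0<r<1$. If $r<\rho_{\delta,D}(s)$, the minimax risk tends to 1. If $r>\rho_{\delta,D}(s)$ and $s\ne D\delta/(1+D)$, it tends to 0, and the test based on $HC^{\rm ch}$ achieves this.*

**Proof.** Every path in $\mathcal P$ satisfies (M2) with $\kappa=D$ and $\epsilon_n=0$, where $B_t(x)$ is the ball of radius $t\Delta$. So the second claim follows from Theorem 1.3.

For the first claim we construct a prior on $\mathcal P$ satisfying (M1) with $\kappa=D$. The construction is a multiscale unpredictable path in the manner of [5, 13]. Put $j_0=\lceil\log_2m\rceil$ and $\Delta'=\Delta/(j_0+1)$. Let the $\xi_{j,l}$ be independent and uniform on $[-\Delta',\Delta']^D$. Start $\tilde S_1$ uniformly on the continuous torus, and set

$$\tilde S_{t+1}=\tilde S_t+\sum_{j=0}^{j_0}\xi_{j,\lfloor t/2^j\rfloor},\qquad S_t=\lfloor\tilde S_t\rfloor .$$

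Then $S\in\mathcal P$, and each $S_t$ is uniform.

An integer interval $[t_i,t_{i+1})$ of length $t$ contains a dyadic interval $[l2^j,(l+1)2^j)$ with $2^j>t/4$. The variable $\xi_{j,l}$ does not affect the positions up to time $t_i$, and it enters $\tilde S_{t_{i+1}}$ as $2^j\xi_{j,l}$. Given all the other variables, the probability of any value of $S_{t_{i+1}}$ is therefore at most

$$\Big(\frac1Q+\frac2{t\Delta'}\Big)^D\le\frac{n^{o(1)}}{V(t)} .$$

This gives (M1), and Theorem 1.2(2) applies. □

For planar images with $\delta<3/4$, the minimax boundary is

$$\rho_{\delta,2}(s)=\begin{cases}\displaystyle\min_{k\ge1}\max_{1/2\le\alpha\le1}\{\alpha(1+(k-1)\delta)-k\alpha(1+\alpha)s\},& s<2\delta/3,\\[4pt] \tfrac14(\sqrt s-\sqrt{3s-2\delta})^2,&2\delta/3<s\le\delta,\\ 0,&s>\delta.\end{cases}$$

Indeed, for $s<2\delta/3$ we have $\varphi\ge\delta/2-3s/4>0$, so the regime is global. The first line is then (2.1), since $f$ and $g_{\bar\theta}=f-\bar\theta$ both increase on $[0,1/2]$. The other lines come from solving $\varphi=0$. At $s=2\delta/3$ the boundary jumps from $(1-\delta)/2$ to $\delta/6$.

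# 7 Discussions

## 7.1 Examples

When $\kappa\le1$, the function $\varphi$ is nonincreasing. The regime is then global exactly when $\rho^*(s)>\bar\theta$, and $R_k(\bar\theta)>r_1$ for $k\ge2$ makes $k=1$ the unique minimizer. So, under (M1)–(M3), Jin's limit theorem holds unchanged whenever $\rho^*(s)>\bar\theta$, whereas his boundary fails to be the true one when $\rho^*(s)<\bar\theta$ and $\delta<1$. Solving $\varphi=0$ with $\kappa=1$ gives (1.3).

When $\kappa>1$, longer chains can be optimal. By (2.1), $r_k$ is convex in $k$, so the minimizer is easy to find.

- For the three-dimensional random walk with $\delta=1/2$ and $s=2/7$, we have $\varphi\ge1/63$ and $(r_1,r_2,r_3)=(3/7,\ 169/448,\ 8/21)$. Theorem 1.1 applies with $k=2$ and $w=13/16$. The limit is non-Gaussian, although independent positions give a Gaussian limit at this $s$.
- For a planar speed limit with $\delta=1/2$ and $s=3/10$, we have $(r_1,\dots,r_4)=(2/5,\ 27/80,\ 121/360,\ 169/480)$. Chains of three sites determine the minimax boundary.

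## 7.2 What Is Not Covered

We do not obtain a limit law in the local regime, when two chain lengths tie, or for the minimax problem. At the exceptional value of $s$ we state only the impossibility half of the boundary. Our test adapts to the amplitude and to the law of the motion, but it requires the sets $B_t(x)$.

## 7.3 Relation to Other Work

The closest result is that of Jin [16]. The boundary $\rho^*$ and the family of limit laws in Theorem 1.1 go back to Ingster's work on sparse mixtures [15]. General noise distributions for independent mixtures are treated in [8, 18]. Hall and Jin [14] and Kou and Walther [19] study signals arranged in clusters or blocks. Here the useful configurations are small subsets of a single path, and their size and spacing have to be optimized.

Agaskar and Lu [1] study the same observation model for a fixed Markov chain as $m\to\infty$. Their lower bound on the error exponent has a transition where $\mu^2$ equals twice the entropy rate. For our random walks this is $s=\delta$, the point at which $\rho$ reaches zero. Our results give the number of frames needed below that point.

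Thresholds for paths with steps of bounded size appear in [2, 9]. The problem of tracking a walker is analysed, by physical and numerical arguments, in [17, 20].

The likelihood ratio is a directed polymer partition function. The condition $w\ge1/\kappa$ in the proof of Lemma 2.1 parallels the critical tail index $1+2/D$ for heavy-tailed polymers [23]; see [6, 10] for scaling limits of such models. To our knowledge, the boundary (1.1) for $\delta<1$ and the corresponding limit theorem have not appeared before.

Several tools are borrowed. Truncating a second moment on subconfigurations is used in [7], and thresholds determined by subconfigurations are central to [21]. Chains of significant readings are used for testing in [3]. The quantities $b_1$ and $b_2$ come from the Chen–Stein method [4], and the differential inequality in Step 5 follows Tikhomirov's approach [22]. Unpredictable paths [5, 13] were applied to detection in [2].

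# 8 Appendix

Consider the stationary walk on $(\mathbb Z/Q\mathbb Z)^D$ with steps uniform on $\{-\Delta,\dots,\Delta\}^D$, where $2\Delta+1\le Q$ and $\Delta=n^{\delta/D+o(1)}$. We verify (M1)–(M3) with $\kappa=D/2$.

The coordinates are independent, and a step in one coordinate has characteristic function

$$\frac{\sin((2\Delta+1)\omega/2)}{(2\Delta+1)\sin(\omega/2)}.$$

On $[-\pi,\pi]$ its modulus is at most $(1+c_0\Delta^2\omega^2)^{-1/2}$, for an absolute constant $c_0>0$. By Fourier inversion, each one-coordinate $t$-step probability differs from $1/Q$ by at most

$$\frac1Q\sum_{0<|j|\le Q/2}\big(1+4\pi^2c_0\Delta^2j^2/Q^2\big)^{-t/2}.$$

For $t\ge2$, comparison with an integral bounds this by $O(1/(\Delta\sqrt t))$. For $t=1$ the same bound on the probability is immediate. Hence $\mathbf P^t(x,y)\le n^{o(1)}/V(t)$, which gives (M1).

At $T=\lceil\max\{n^{\bar\theta},(Q/\Delta)^2\}\log^2n\rceil$, the displayed sum is smaller than every negative power of $n$, which gives (M3). Finally, (M2) follows from Chebyshev's inequality, with $B_t(x)$ the ball of radius $\Delta\sqrt t\log n$. □
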